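\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{A short proof that deep belief networks are exact}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Smirnov's theorem that sigmoid belief networks of
width \(n+1\) realize all strictly positive laws on \(\{-1,1\}^n\) with finite
parameters. The network performs reservoir sampling, with one layer for each
point of the cube, and exactness follows from the implicit function theorem
without any estimates.
\end{abstract}

\maketitle

\section{Main results}\label{intro}

A \emph{unit with input} \(u\in\mathbb R\) is a random sign that equals \(1\)
with probability
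\[
\sigma(u)=\frac1{1+e^{-u}}.
\]
A \emph{sigmoid belief network} is a finite stack of layers of units, sampled
from top to bottom. The top units are independent and have constant inputs.
The units of any other layer are independent given the layers above, and their
inputs are affine functions of the layer immediately above. These constants and
coefficients are the \emph{parameters}. The network \emph{represents} the law
of its bottom layer. Its \emph{depth} is the number of layers, and its
\emph{width} is the size of the largest one.
\smallskip

Networks of width \(n+1\) and depth \(3(2^n-1)+1\) represent a dense set of
laws on \(\{-1,1\}^n\). This is due to Sutskever and Hinton \cite{SH}, who
asked whether approximation can be replaced by equality for strictly positive
laws. Smirnov \cite[Theorem~1.1]{Smirnov} proved that it can, with the same
width and depth. We give a simpler proof, which also needs fewer layers.

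\begin{theorem}\label{main}
Let \(n\ge1\), and let \(\pi\) be a strictly positive law on \(\{-1,1\}^n\).
For every integer \(L\ge2^n\), and in particular for \(L=3(2^n-1)+1\), some
sigmoid belief network with finite parameters, width \(n+1\) and depth \(L\)
represents \(\pi\) exactly.
\end{theorem}

Like Smirnov, we start from a sampler with infinite weights and adjust its
probabilities to compensate for making the weights finite. His proof uses the
three-layer sharing block of \cite{SH}, bounds its error uniformly by a
coupling, and applies Brouwer's theorem. Two observations replace these steps.
First, the last layer of the block is enough: an independent coin may overwrite
the current state, so there is no need to detect what that state is. Second, if
\(w\) is the scale of the weights, the output law is a rational function of
\(t=e^{-w}\) with no pole at \(t=0\). Hence the implicit function theorem
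applies directly at infinite weight.
\smallskip

The network is defined in \S\,\ref{overwriting}, and the proof is completed in
\S\,\ref{proof}. The supplement in \S\,\ref{explicit} is not needed for
Theorem~\ref{main}. It answers the request in \cite{Smirnov} for a constructive
proof, using a different network whose parameters are found by linear algebra.
\smallskip

The model was introduced by Neal \cite{Neal}. For approximation, networks
smaller than ours are known: Le Roux and Bengio \cite{LB} and Mont\'ufar and Ay
\cite{MA} use Gray codes to perform several sharings in one layer; see also
\cite{MM}. The sampler below is weighted reservoir sampling with a reservoir of
size one \cite{Chao}. The threshold formula \eqref{K} that implements it is the
output step of the Sutskever--Hinton block, in the form given in
\cite[\S\,2, Step~5]{Smirnov}.

\section{Overwriting}\label{overwriting}

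Let \(m=2^n\), and list the points of \(\{-1,1\}^n\) as \(x_1,\dots,x_m\). We
regard laws on the cube as vectors in \(\mathbb R^m\). For
\(q\in(0,\infty)^m\), put \(s_i=q_1+\dots+q_i\), and let \(B_2,\dots,B_m\) be
independent signs with
\begin{equation}\label{coins}
\mathbb P(B_i=1)=\frac{q_i}{s_i},
\qquad
\mathbb P(B_i=-1)=\frac{s_{i-1}}{s_i}.
\end{equation}
Start from \(Z_1=x_1\). For \(i=2,\dots,m\), put \(Z_i=x_i\) if \(B_i=1\), and
\(Z_i=Z_{i-1}\) otherwise. The final state is \(x_i\) precisely when \(x_i\) is
written and never overwritten, so
\begin{equation}\label{ideal}
\mathbb P(Z_m=x_i)
=\frac{q_i}{s_i}\prod_{l=i+1}^m\frac{s_{l-1}}{s_l}
=\frac{q_i}{s_m}.
\end{equation}
Each step is a threshold operation: \(Z_i(j)=\sgn K_i(j)\) for
\(j=1,\dots,n\), where
\begin{equation}\label{K}
K_1=x_1,\qquad K_i=Z_{i-1}+(1+B_i)\,x_i\quad(i\ge2).
\end{equation}
Note that \(K_i(j)\in\{\pm1,\pm3\}\) for all values of \(Z_{i-1}\) and \(B_i\).
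\smallskip

Now soften the thresholds. For \(w>0\), take the network whose layers, from top
to bottom, are
\[
(Z_1,B_2)\longrightarrow(Z_2,B_3)\longrightarrow\cdots
\longrightarrow(Z_{m-1},B_m)\longrightarrow Z_m,
\]
where \(Z_i(j)\) has input \(wK_i(j)\) and \(B_i\) has the constant input
\(\log(q_i/s_{i-1})\). It has finite parameters, width \(n+1\) and depth
\(2^n\). The coins still obey \eqref{coins}. With \(t=e^{-w}\), and given
\(K_i(j)=k\), we have
\begin{equation}\label{soft}
Z_i(j)=
\begin{cases}
\phantom{-}\sgn k&\text{with probability }1/(1+t^{|k|}),\\[1mm]
-\sgn k&\text{with probability }t^{|k|}/(1+t^{|k|}).
\end{cases}
\end{equation}

\section{Proof of Theorem~\ref{main}}\label{proof}

Let \(P(t,q)\in\mathbb R^m\) be the law represented by this network. Each of
its entries is a finite sum, over the states of the upper layers, of products
of the fractions in \eqref{coins} and \eqref{soft}. Since \(|k|\in\{1,3\}\),
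this formula defines a smooth map on all of \((-1,1)\times(0,\infty)^m\). Set
\[
F(t,q)=(q_1+\dots+q_m)\,P(t,q).
\]
At \(t=0\), rule \eqref{soft} is the exact threshold rule, so \eqref{ideal}
gives
\[
F(0,q)=q\qquad\text{for all }q\in(0,\infty)^m.
\]
Thus \(F(0,\pi)=\pi\), and the Jacobian \(\partial_qF(0,\pi)\) is the identity
matrix. By the implicit function theorem, for every sufficiently small \(t>0\)
there is \(q\in(0,\infty)^m\) with \(F(t,q)=\pi\). Summing the coordinates
gives \(q_1+\dots+q_m=1\), and therefore \(P(t,q)=\pi\).
\smallskip

So the network with this \(q\) and with \(w=\log(1/t)\) represents \(\pi\) at
depth \(2^n\). To reach depth \(L\), put \(L-2^n\) one-unit layers on top, with
all new parameters equal to zero. \qed

\section{Explicit parameters}\label{explicit}

We show by induction on \(n\), solving two linear systems at each step, that
every strictly positive law on \(\{-1,1\}^n\) is represented with width at most
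\(n+1\) and depth \(2^{n+1}-3\). This is also within the bounds of
\cite{Smirnov}. As in the deterministic networks of Rojas \cite{Rojas}, one bit
is updated while the others are carried along, and as in \cite{SH}, points are
recognized by an inner product. We arrange the updates so that the output
depends linearly on the unknowns.
\smallskip

A unit with input \(u\) has mean \(\tau(u)=2\sigma(u)-1\), and
\(\tau\colon\mathbb R\to(-1,1)\) is an odd bijection. By oddness, for
\(\xi,\eta\in\{-1,1\}\),
\begin{equation}\label{odd}
\tau(a\xi+b\eta)=\alpha\xi+\beta\eta,
\qquad\text{where }\alpha\pm\beta=\tau(a\pm b).
\end{equation}

For \(n=1\), a single unit suffices. For the inductive step, let \(\pi\) be a
strictly positive law on \(\{-1,1\}^n\times\{-1,1\}\), and put
\[
\mu(x)=\pi(x,1)+\pi(x,-1),\qquad f(x)=\pi(x,1)-\pi(x,-1).
\]
Then \(|f|<\mu\). Keep the list \(x_1,\dots,x_m\) from
\S\,\ref{overwriting}. Below a layer \((X_0,Y_0)\) we append the \(2m\) layers
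\[
(X_i',H_i^+,H_i^-)\longrightarrow(X_i,Y_i),\qquad i=1,\dots,m,
\]
where the \(X\)'s lie in \(\{-1,1\}^n\) and the other symbols are single units.
The bottom layer has law \(\pi\) if \(X_m\) has law \(\mu\) and
\(\mathbb E[Y_m\mathbf 1_{X_m=x}]=f(x)\) for all \(x\).
\smallskip

\emph{Step 1: match \(\mu\).}
Give \(X_i'\) the input \(wX_{i-1}\) and \(X_i\) the input \(wX_i'\). These
vectors form a Markov chain that the other units do not influence. If \(X_0\)
has law \(\nu\), then \(X_m\) has law \(C_w\nu\), where the matrix \(C_w\)
preserves total mass and tends to the identity as \(w\to\infty\). For large
\(w\), therefore, \(\nu=C_w^{-1}\mu\) is a strictly positive law, and
\(\nu\to\mu\). Generate \(X_0\) with law \(\nu\) by induction, and give \(Y_0\)
the input \(0\).
\smallskip

\emph{Step 2: make the last bit linear.}
Let \(r\in(-1,1)^m\). Give \(H_i^\pm\) the input
\[
w(2n-1)Y_{i-1}\pm w\bigl(n+\langle x_i,X_{i-1}\rangle\bigr).
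\]
By \eqref{odd}, its mean given the layer above is
\(\alpha_iY_{i-1}\pm\beta_i\), where
\[
\alpha_i+\beta_i=\tau\bigl(w(3n-1+\langle x_i,X_{i-1}\rangle)\bigr),
\qquad
\alpha_i-\beta_i=\tau\bigl(w(n-1-\langle x_i,X_{i-1}\rangle)\bigr).
\]
As \(w\to\infty\), the pair \((\alpha_i,\beta_i)\) tends to \((0,1)\) if
\(X_{i-1}=x_i\), and to \((1,0)\) otherwise. Give \(Y_i\) the input
\(a_iH_i^++b_iH_i^-\), where \(a_i+b_i=w\) and \(a_i-b_i=\tau^{-1}(r_i)\). Let
\(y_i\) be the mean of \(Y_i\) given the whole path of the chain from Step~1.
By \eqref{odd} again,
\begin{equation}\label{rec}
y_0=0,\qquad y_i=\tau(w)\,\alpha_i\,y_{i-1}+\beta_i\,r_i.
\end{equation}

\emph{Step 3: match \(f\).}
Neither the chain nor the coefficients \(\alpha_i,\beta_i\) depend on \(r\).
So \eqref{rec} gives
\[
\mathbb E[Y_m\mathbf 1_{X_m=x_k}]=(A_wr)_k,\qquad k=1,\dots,m,
\]
for a matrix \(A_w\) independent of \(r\). The chain has finitely many paths.
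As \(w\to\infty\), the probability of the constant path at \(x_k\) tends to
\(\mu(x_k)\), and \(y_m\to r_k\) on that path. The probabilities of nonconstant
paths tend to zero. Hence \(A_w\to\operatorname{diag}(\mu)\). For large \(w\),
the vector \(r=A_w^{-1}f\) is therefore defined and close to \(f/\mu\), so it
lies in \((-1,1)^m\).
\smallskip

With this \(r\), the network represents \(\pi\). Its width is \(n+2\) and its
depth is \(2^{n+1}-3+2m=2^{n+2}-3\), which completes the induction. To find a
suitable \(w\), try \(w=1,2,\dots\) until both matrices are invertible,
\(\nu>0\) and \(\|r\|_\infty<1\). \qed

\end{document}
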